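# A Complexity Trichotomy for Delayed Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of optimal cooperative control under every pattern of constant, finite delays. Agent $i$ acts on component $j$ of the state with total delay $D_{ij}$. Subtract an offset from each row and each column of $D$ so that all entries lie in $[0,\omega]$, with $\omega$ as small as possible. For every fixed $D$ with $\omega\ge2$, planning is EXPTIME-complete over an infinite horizon and PSPACE-complete over a finite one. For every other $D$, it is in P or NP-complete, and an explicit condition decides which. In particular, two agents that exchange their states two steps late face a problem with no polynomial-time algorithm, unconditionally, even if their transitions are independent.

The same threshold governs state augmentation: a finite window of observations and actions suffices in all models if and only if $\omega\le1$. Finally, as $\omega$ grows, models of size $N$ require planning time $\exp(N^{\Theta(\omega)})$ and $N^{\Theta(\omega)}$ bits of policy memory. When the delays are part of the input, planning is EXPTIME-complete for one agent and 2EXPTIME-complete for two.

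**Keywords:** Reinforcement Learning, Multi-Agent, Dec-MDP, Delays, Computational Complexity

## 1 Introduction

Agents in a networked system learn about different parts of it at different times. For a single agent, the standard remedy is to augment the last observed state with the pending actions. This gives an ordinary Markov Decision Process (MDP), of polynomial size for each fixed delay (Katsikopoulos and Engelbrecht, 2003). Sintes, Bušić and Zhu (2026) showed that Observation Delay (OD) and Action Delay (AD) are interchangeable in teams, and sought a compact augmented state that would make the equivalence a solution method. They proposed one for transition-independent agents that observe only themselves, and found experimentally that it breaks down under coupling. This leaves a question that goes back to Witsenhausen (1971): for which delays can a team be controlled through a small augmented state, and what is the cost otherwise?

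We answer this question for all constant, finite delays. The answer depends on the *residual delay* $\omega$, the part of the delay that cannot be attributed to an agent or to a state component. We prove three theorems.

- Every fixed delay matrix makes infinite-horizon planning polynomial, NP-complete or EXPTIME-complete. The last case occurs exactly when $\omega\ge2$ (Theorem 1).
- Finite-window augmentation is valid exactly when $\omega\le1$ (Theorem 2).
- Planning time is doubly exponential in $\omega$ and singly exponential in the remaining delay, and neither dependence can be removed (Theorem 3 and Proposition 1).

The lower bounds come from one observation. When $\omega\ge2$, there is an infinite chain of decisions in which each knows something that its neighbors do not. By questioning neighbors separately, the environment can force the team to carry a large table forward in time and to compute with it.

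Sections 2 and 3 review earlier work and set up the model. Section 4 proves the classification, and Section 5 treats longer delays.

## 2 Related Work

For one agent, planning is NP-hard when the delay is part of the input (Walsh et al., 2009), and the minimax regret is known up to logarithmic factors (Lee and Jamieson, 2026). Adlakha, Lall and Goldsmith (2012) show that a finite window suffices for one controller that sees different subsystems with different delays. Fränzle et al. (2025) determine the complexity of winning a two-player game under every delay.

For teams, the classical model is *$k$-step delayed sharing*, in which private observations become public after $k$ steps. Witsenhausen (1971) asserted that the public history can be replaced by the conditional law of the delayed state. Varaiya and Walrand (1978) proved this for $k=1$ and refuted it for $k=2$. Aicardi, Davoli and Minciardi (1987) and Nayyar, Mahajan and Teneketzis (2011) gave dynamic programs for general $k$. Our upper bounds adapt the coordinator and the partially evaluated prescriptions of the latter paper. Charalambous, Guvercin and Djouadi (2026) give dynamic programs for the weaker goal of person-by-person optimality. Berwanger, Mathew and Ramanujam (2016) obtain finite-state winning strategies under bounded observation lags.

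Static team problems are NP-hard (Tsitsiklis and Athans, 1985), and hence so is one-step delayed sharing (Liu and Zhang, 2023). The stronger lower bounds for partially observable MDPs (Papadimitriou and Tsitsiklis, 1987) and decentralized MDPs (Bernstein et al., 2002) hide information for a time that grows with the instance. To our knowledge, nothing beyond NP-hardness was known when every agent learns the entire state after a fixed number of steps.

We borrow several proof ideas. Questioning two players separately to force a common table comes from multi-prover proofs (Peterson and Reif, 1979; Fortnow, Rompel and Sipser, 1994). Spot-checking an address that an agent must repeat is due to Bernstein et al. (2002). Our chains of decisions resemble those in the coordinated attack problem (Halpern and Moses, 1990). The closest classification in spirit is that of decidable architectures in distributed synthesis (Finkbeiner and Schewe, 2005).

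## 3 Background

### 3.1 Cooperative Multi-Agent Planning

A *model* with $n$ agents and $m$ state components is a tuple $\langle\mathcal S,\mathbf A,P,R,s_0\rangle$, where:

- $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_m$ is the finite state space, with $s_t=(s_t^1,\dots,s_t^m)$;
- $\mathbf A=\mathcal A_1\times\dots\times\mathcal A_n$ is the finite joint action space;
- $P(s'\mid s,\mathbf a)$ is the transition function and $R(s,\mathbf a)\in[0,1]$ is the shared reward;
- $s_0$ is the known initial state. We put $s_t=s_0$ for $t<0$.

The discounted, finite-horizon and average returns are

$$J_\gamma=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(s_t,\mathbf a_t),\qquad J_H=\frac1H\,\mathbb E\sum_{t=0}^{H-1}R(s_t,\mathbf a_t),\qquad J_\infty=\liminf_{H\to\infty}J_H .$$

The *value* is the optimal return. The *planning problem* asks whether it is at least a given rational number. The functions $P$ and $R$ are explicit rational tables, $\gamma\in(0,1)$ is rational, and $H$ is written in unary. We write $N$ for the input length, so $|\mathcal S|,|\mathbf A|\le N$. Statements about the *infinite horizon* apply to both $J_\gamma$ and $J_\infty$.

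### 3.2 Modeling Delays

As in Sintes et al. (2026), we index actions by the time at which they take effect, and agents choose their own initial action buffers. OD and AD then add. Let $D_{ij}\in\mathbb N$ be the AD of agent $i$ plus its OD for component $j$. We call $D$ the *delay matrix* and put $K=\max(1,\max_{i,j}D_{ij})$.

For its action at time $t\ge0$, agent $i$ receives the new observation $o_{i,t}=(s^j_{t-D_{ij}})_{j\le m}$. A deterministic joint policy specifies each $a_{i,t}$ as a function of $o_{i,0},\dots,o_{i,t}$. Randomized policies, with private or shared randomness, are mixtures of these.

For $n=m\ge2$, $k$-step delayed sharing is the matrix with $0$ on the diagonal and $k$ elsewhere. Sharing actions after $k$ steps would add nothing, because under a deterministic policy they can be recomputed.

## 4 Formal Classification of Heterogeneous Delays

### 4.1 Definitions and Notation

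Vectors in $\mathbb Z^m$ are ordered coordinatewise, and $\mathbf 1$ is the all-ones vector.

**Definition 1 (Cells, Decisions and Views).** A *cell* is a pair $(j,\tau)$, with value $s^j_\tau$. It lies *below* $w\in\mathbb Z^m$ if $\tau\le w_j$. A *decision* is a pair $u=(i,t)$ with $t\in\mathbb Z$; only those with $t\ge0$ produce actions. Its *view* is

$$v(i,t)=(t-D_{i1},\dots,t-D_{im}),$$

and it *sees* the cells below its view. Two decisions *cross* if their views are incomparable.

**Definition 2 (Residual Delay and Skew).** The *residual delay* $\omega$ is the least integer for which there are integers $\lambda_i,\mu_j$ with

$$D_{ij}=\lambda_i+\mu_j+E_{ij},\qquad 0\le E_{ij}\le\omega. \tag{1}$$

The *skew* is $\Delta=\max_{i,i',j,j'}\,(D_{ij'}+D_{i'j}-D_{ij}-D_{i'j'})$.

The offsets $\lambda_i$ express the exchange between OD and AD. The offsets $\mu_j$ are lags common to all observers of a component. For a given $\omega$, (1) is a system of difference constraints, so $\omega$ is computable in polynomial time.

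**Lemma 1 (Skew and Crossing).** *We have $\omega\le K$ and $\omega\le\Delta\le2\omega$. Some two decisions cross if and only if $\Delta\ge2$.*

*Proof.* Zero offsets give $\omega\le K$. The offsets $\mu_j=D_{1j}$ and $\lambda_i=\min_j(D_{ij}-D_{1j})$ give $\omega\le\Delta$. Offsets cancel in the definition of $\Delta$, so $\Delta\le2\omega$. Finally, $(i,t)$ and $(i',t')$ cross exactly when $D_{ij}-D_{i'j}<t-t'<D_{ij'}-D_{i'j'}$ for some $j,j'$. Such an interval contains an integer exactly when its length is at least $2$. ∎

### 4.2 Reduction to an Undelayed MDP

**Definition 3 (Schedule).** A *schedule* of period $g$ consists of a nondecreasing sequence $(w_p)_{p\in\mathbb Z}$ in $\mathbb Z^m$ and a *stage* $\sigma(u)\in\mathbb Z$ for each decision, such that

$$w_{p+g}=w_p+\mathbf 1,\qquad \sigma(i,t+1)=\sigma(i,t)+g,\qquad w_{\sigma(u)}\le v(u).$$

At stage $p$, a fictitious coordinator knows the cells below $w_p$. For each decision of stage $p$ and nonnegative time, it chooses a *prescription*. This gives the action as a function of the cells that the decision sees and that are not below $w_p$. Let $\phi_p$ be the tuple of these prescriptions. Deterministic coordinator strategies are the same objects as deterministic joint policies, with the arguments supplied in two batches.

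The coordinator starts at a stage $p_0$ such that $w_{p_0}\le0$ and all decisions of earlier stages have negative time. Put $\theta_p=\min_jw_{p,j}$. The *augmented state* $\tilde s_p$ records the following, with times measured relative to $\theta_p$:

- the number $p$ if $\theta_p<0$, and $p\bmod g$ otherwise;
- the values of the cells below $w_p$ of time at least $\theta_p$;
- the prescriptions of decisions of stage less than $p$ and time at least $\theta_p$, with the cells below $w_p$ substituted into them.

**Lemma 2 (Coordinator MDP).** *The states $\tilde s_p$ and actions $\phi_p$ form a finite MDP. For $t\ge0$, the reward $R(s_t,\mathbf a_t)$ is a function of $(\tilde s_p,\phi_p)$, where $p$ is the last stage with $\theta_p=t$.*

*Proof.* Fix a deterministic policy and an assignment $h$ of positive probability to the cells below $w_p$. Put $\theta=\max(\theta_p,0)$ and $T=\max(0,\max_jw_{p+1,j})$. If $t\ge0$ and $\sigma(i,t)>p$, then $w_{p+1}\le v(i,t)\le t\mathbf 1$, so $t\ge T$. Hence $h$ determines all prescriptions used before time $T$.

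A path $s_0,\dots,s_T$ that agrees with $h$ therefore has probability $\prod_{t<T}P(s_{t+1}\mid s_t,\mathbf a_t)$, with the actions read from these prescriptions. Since $h$ contains $s_0,\dots,s_\theta$, the factors with $t<\theta$ are the same for all such paths. The other factors depend only on $s_\theta,\dots,s_T$, on $\tilde s_p$ and on $\phi_p$. So the conditional law of $s_\theta,\dots,s_T$ given $h$ is a function of $(\tilde s_p,\phi_p)$ that does not depend on the policy. These states, together with $\tilde s_p$ and $\phi_p$, determine $\tilde s_{p+1}$.

Now let $p$ be the last stage with $\theta_p=t$. Then $\tilde s_p$ contains $s_t$. For each $i$ we have $w_{\sigma(i,t)}\le v(i,t)\le t\mathbf 1\le w_p$. Thus $\sigma(i,t)\le p$, and the prescription for $(i,t)$ has no argument left. ∎

The history of this MDP determines all cells below $w_p$. Its deterministic history-dependent policies thus correspond to deterministic joint policies. After the initial stages, one reward is paid every $g$ stages, and we discount at those stages only. By the theory of finite MDPs (Puterman, 1994), some deterministic stationary policy is optimal, and it can be found by linear programming. For a finite horizon the policy also depends on time and is found by backward induction.

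**Lemma 3 (Size of the Coordinator MDP).**

(a) *Every $D$ has a schedule in which $\tilde s_p$ has $O(K|\mathcal S|^{\max(\omega-1,0)}\log N)$ bits and $\phi_p$ has $O(|\mathcal S|^\omega\log N)$ bits. The successors of $(\tilde s_p,\phi_p)$ and their probabilities can be listed in time $N^{O(K)}$.*

(b) *Every fixed $D$ with $\Delta\le1$ has a schedule whose MDP can be constructed in polynomial time.*

*Proof.* (a) Normalize (1) so that $\max_j\mu_j=0$ and each row of $E$ contains a zero. Then $-2K\le\mu_j\le0$. Put $w_p=p\mathbf 1-\mu$ and $\sigma(i,t)=t-\lambda_i-\omega$. This gives $\theta_p=p$ and

$$w_{\sigma(u)}\le v(u)\le w_{\sigma(u)+\omega},\qquad t\le\sigma(i,t)+2K. \tag{2}$$

The last inequality follows from the preceding one at a coordinate with $\mu_j=0$. We can therefore start at $p_0=-2K$.

The state records at most $2K+1$ cells per component and $2K$ prescriptions per agent. A new prescription has at most $\omega$ arguments per component, and a recorded one has at most $\max(\omega-1,0)$. Transitions are computed by enumerating paths of length $O(K)$, as in Lemma 2.

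(b) By Lemma 1, all views are comparable. List the decisions as $(u_p)_{p\in\mathbb Z}$ in order of their views, breaking ties by agent number. A unit time shift preserves this order and has $n$ orbits, so it sends $u_p$ to $u_{p+n}$. Take $w_p=v(u_p)$ and $\sigma(u_p)=p$. Prescriptions now have no arguments, so they are single actions. All recorded cells and actions have times in $[\theta_p,\theta_p+K]$. ∎

### 4.3 Relays

We now identify the structure behind the lower bounds. Throughout, $I$ is either the set of odd positive integers or the set of all positive integers.

**Definition 4 (Relay).** An *$I$-relay* consists of decisions $u_r=(i_r,t_r)$ and cells $c_r=(j_r,\tau_r)$ with $\tau_r\ge1$, for $r\ge0$, such that:

1. For some $L,k\ge1$ and all $r$, the pair $(u_{r+L},c_{r+L})$ is $(u_r,c_r)$ shifted by $k$ time steps.
2. Among these cells, $u_r$ sees exactly $c_0,\dots,c_r$, except that it does not see $c_{r-1}$ when $r\in I$.

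In particular, the decisions $u_r$ are distinct and $\tau_r\le t_r$.

**Lemma 4 (Existence of Relays).** *If $\Delta\ge2$, there is a relay with $I$ the odd positive integers. If $\omega\ge2$, there is a relay with $I$ all positive integers, in which $c_r$ reaches agent $i_r$ exactly at time $t_r$.*

*Proof.* Suppose $\Delta\ge2$. Take crossing decisions $u_0,u_1$, and cells $c_0,c_1$ such that each of the two decisions sees its own cell and not the other. Repeat this pair with a time shift so large that both views of each pair lie below both views of the next. This gives the first relay. Here and below, a final time shift ensures $\tau_r\ge1$.

Now suppose $\omega\ge2$. Consider the graph whose vertices are the decisions and whose edges are the crossing pairs.

*Step 1: the graph has an infinite connected component.* Suppose that a component $U$ is finite, and let $w$ be the coordinatewise maximum of its views. A view from outside $U$ is comparable with every view from $U$. It is either below one of them, and so below $w$, or above all of them, and so above $w$. Thus every view is comparable with $w$.

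Let $\lambda_i$ be the largest $t$ with $v(i,t)\le w$. Then $v(i,\lambda_i+1)\ge w$, so $0\le D_{ij}-\lambda_i+w_j\le1$ for all $i,j$. This contradicts $\omega\ge2$.

*Step 2: there is a periodic path without chords.* Form a directed multigraph on the agents, with an arc $i\to i'$ of weight $h$ whenever $(i,0)$ crosses $(i',h)$. It is finite, because crossing forces $|h|<K$. An infinite component contains two decisions of one agent, so some closed walk has positive weight.

Choose a cycle of maximum mean weight, with $L$ arcs and total weight $k>0$. Closed walks decompose into cycles, so none has mean above $k/L$. Following the cycle repeatedly gives decisions $u_0,u_1,\dots$ in which consecutive terms cross and $u_{r+L}$ is $u_r$ shifted by $k$.

Suppose that $u_r$ crosses $u_p$ with $p\ge r+2$. For $f$ with $r+fL\ge p$, the walk $u_r,u_p,u_{p+1},\dots,u_{r+fL}$ projects to a closed walk of weight $fk$ with fewer than $fL$ arcs. This is impossible.

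*Step 3: $v(u_r)\le v(u_p)$ whenever $p\ge r+2$.* This holds for large $p$, and we proceed downwards. Assume $v(u_r)\le v(u_{p+1})$. If $v(u_p)\le v(u_r)$, then $u_p$ and $u_{p+1}$ would not cross. Since $v(u_r)$ and $v(u_p)$ are comparable by Step 2, we get $v(u_r)\le v(u_p)$.

*Step 4: the cells.* Choose $j_r$, periodically in $r$, with $v(u_r)_{j_r}>v(u_{r+1})_{j_r}$. Put $\tau_r=v(u_r)_{j_r}$. The cell $c_r$ is seen by $u_r$, and hence by every $u_p$ with $p\ge r+2$. It is not seen by $u_{r+1}$, and hence by no $u_p$ with $p\le r-1$. ∎

**Definition 5 (Relay Game).** Players $r=0,1,\dots$ receive independent uniform questions $q_r$ from a finite set $Q$, and give answers $\alpha_r$ in a finite set $\Sigma$. A *strategy* specifies each $\alpha_r$ as a function of $q_0,\dots,q_r$ that does not depend on $q_{r-1}$ when $r\in I$.

For $r\ge1$, *test $r$* is a condition on $(q_{r-2},q_{r-1},\alpha_{r-1},q_r,\alpha_r)$, where $q_{-1}$ is a constant. One condition is used for all odd $r$ and another for all even $r$. We write $\rho$ for the first index whose test fails. A strategy is *perfect* if no test can fail.

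**Lemma 5 (Embedding).** *Fix $D$ and an $I$-relay. From a relay game one can construct in polynomial time a model with an absorbing state $\bot$ of reward $0$, and reward $1$ elsewhere, such that:*

(a) *a perfect strategy gives a joint policy that never reaches $\bot$;*

(b) *every deterministic joint policy gives a strategy, and reaches $\bot$ by time $O(\rho)$.*

*The implied constant depends only on the relay.*

*Proof.* Every agent has action set $\Sigma$. Every component holds a copy of a clock and some registers. Register $r$ is created in component $j_r$ at time $\tau_r$, with a fresh uniform question $q_r$. From time $t_r+1$ it also holds $\alpha_r:=a_{i_r,t_r}$. All other actions are ignored.

Test $r$ is evaluated as soon as registers $r-2,r-1,r$ are complete, ignoring negative indices. If it fails, the next state is $\bot$. Each register is erased a fixed number of steps after its creation, large enough for its tests to have been evaluated.

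By periodicity, only $O(1)$ registers exist at once, and the clock needs only $O(1)$ values. The model therefore has size $(|Q||\Sigma|)^{O(1)}$. Part (a) holds because $u_r$ can read $q_p$ from each cell $c_p$ that it sees.

For (b), run the policy with the transitions to $\bot$ removed. Register $p$ occurs only in cells $(j_p,\tau)$ with $\tau\ge\tau_p$. A decision that sees such a cell also sees $c_p$. Moreover, $u_r$ does not see $\alpha_r$, which is written after time $t_r$.

Hence $\alpha_r$ is a function of $q_r$ and of the pairs $(q_p,\alpha_p)$ with $p<r$, omitting $p=r-1$ when $r\in I$. By induction each $\alpha_p$ is a function of $q_0,\dots,q_p$, so these answers form a strategy. The true run agrees with this one until it reaches $\bot$, and test $\rho$ is evaluated at time $O(\rho)$. ∎

It remains to make relay games compute.

**Definition 6 (Ring Game).** A *ring game* has an alphabet $\Gamma$ with some *rejecting* symbols, a length $\ell\ge4$, an initial word $C^{\rm init}\in\Gamma^{\mathbb Z_\ell}$, and a rule $\delta:\Gamma^3\times\{0,1\}^2\to\Gamma$. In each round a controller chooses a bit $e$, and then a fair bit $b$ is drawn. The word $C$ becomes $\delta_{e,b}(C)$, where

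$$\delta_{e,b}(C)[x]=\delta(C[x-1],C[x],C[x+1],e,b).$$

The game is *safe* if some controller always avoids rejecting symbols. It is *$(T,\eta)$-fatal* if, under every controller, a rejecting symbol appears within $T$ rounds with probability at least $\eta>0$.

A one-tape machine with binary branching is a ring game. The word is the tape, with the state attached to the scanned position. Existential moves use $e$, universal or random moves use $b$, and halting configurations stay fixed. The rejecting symbols are those that carry the rejecting state. We use two classical results in this form, with $T$ a bound on the running time of the machine.

- **(A)** If $f$ is space-constructible and at least the input length, every language in $\mathrm{DTIME}(2^{O(f)})$ is decided by a halting alternating machine in space $O(f)$ (Chandra, Kozen and Stockmeyer, 1981). After enlarging the alphabet we may take $\ell=f$. Members give safe games, and non-members give $(T,2^{-T})$-fatal games.
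- **(B)** Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error $1/2$ (Shamir, 1992). The controller supplies the prover's bits. Members give safe games, and non-members give $(T,1/2)$-fatal games, with $\ell$ and $T$ polynomial.

Given a ring game and an integer $\kappa\ge1$, we define a relay game with $I$ all positive integers. A question $q_r=(x_r,z_r)$ consists of an *address* in $\mathbb Z_\ell$ and a *coin* in $\{0,\dots,2\kappa\}$. Even players answer with a symbol and a bit. Odd players answer with three symbols and a bit. An answer of the wrong form fails its tests.

- **Odd test $r$.** Write $\alpha_{r-1}=(\xi,e)$ and $\alpha_r=(\xi_{-1},\xi_0,\xi_1,e')$. Require that $e=e'$ and that $\xi$ is not rejecting. If $x_{r-1}=x_r+h$ with $h\in\{-1,0,1\}$, require also $\xi=\xi_h$.
- **Even test $r$.** Write $\alpha_{r-1}=(\xi_{-1},\xi_0,\xi_1,e)$ and $\alpha_r=(\xi,e')$. If $z_{r-2}=0$, require $\xi=C^{\rm init}[x_r]$. If $z_{r-2}\ne0$ and $x_r=x_{r-1}$, require $\xi=\delta(\xi_{-1},\xi_0,\xi_1,e,z_{r-2}\bmod2)$.

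Under any strategy, the questions $q_0,\dots,q_{r-2}$ determine the *table* $F_r:q_r\mapsto\alpha_r$. The table *lists* $(C,e)$ if its answer at each address $x$ is $(C[x],e)$ for even $r$, or $(C[x-1],C[x],C[x+1],e)$ for odd $r$.

**Lemma 6 (Relays Compute).**

(a) *If the ring game is safe, there is a perfect strategy in which player $r$ uses only $x_r$ and the coins of even players up to $r-2$.*

(b) *Under any perfect strategy, players $2p$ and $2p+1$ list a common pair $(C_p,e_p)$ without rejecting symbols, and*

$$C_{p+1}=\begin{cases}C^{\rm init}&\text{if }z_{2p}=0,\\ \delta_{e_p,\,z_{2p}\bmod2}(C_p)&\text{otherwise.}\end{cases}\tag{3}$$

(c) *Suppose the ring game is $(T,\eta)$-fatal. Fix any strategy, any even $r_0$ and any $q_0,\dots,q_{r_0-1}$. Then one of the tests $r_0+2,\dots,r_0+2T+3$ fails with conditional probability at least*

$$\beta=\frac{\eta}{(2\kappa+1)|Q|^2}\Big(\frac{2\kappa}{2\kappa+1}\Big)^T.$$

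*In particular, $\mathbb E\rho\le(2T+4)/\beta$.*

*Proof.* (a) Start from $C_0=C^{\rm init}$ and update by (3). Choose $e_p$ with a safe controller, restarted after each zero coin. Players $2p$ and $2p+1$ list $(C_p,e_p)$, which depends only on $z_0,z_2,\dots,z_{2p-2}$.

(b) Call test $r$ *exposed* if, given $q_0,\dots,q_{r-2}$, some values of $(q_{r-1},q_r)$ make it fail. Both $F_{r-1}$ and $F_r$ are already fixed at that point.

Suppose an odd test is not exposed. Then all answers in its two tables carry the same bit. The condition for $h=0$ shows that the even player's symbol depends only on its address, so it defines a word. The conditions for all three values of $h$ show that the odd player lists the same word. This word has no rejecting symbol.

If tests $2p+1$, $2p+2$ and $2p+3$ are not exposed, the even test applied at every address gives (3). When $z_{2p}=0$, test $2p+1$ is not needed for this conclusion. A perfect strategy has no exposed tests, which proves (b).

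(c) Let $G$ be the event that $z_{r_0}=0$ and $z_{r_0+2+2h}\ne0$ for $0\le h<T$. Let $\hat e_h$ be the bit in $F_{r_0+2+2h}(0,0)$, and put $\hat b_h=z_{r_0+2+2h}\bmod2$. Given $G$, each $\hat b_h$ is fair and independent of all earlier questions, and those questions determine $\hat e_0,\dots,\hat e_h$. So these bits form a play of the ring game under a randomized controller. With conditional probability at least $\eta$, this play produces a rejecting symbol within $T$ rounds.

If $G$ holds and no test in the stated range is exposed, the argument for (b) shows that the tables list the words of this play, and that none contains a rejecting symbol. Hence some test in the range is exposed with probability at least $\eta\Pr(G)$.

The event that $r$ is the first exposed test in the range is determined by $q_0,\dots,q_{r-2}$. Given this event, test $r$ fails with probability at least $|Q|^{-2}$. Summing over $r$ gives the bound $\beta$. Applying it to consecutive blocks of $2T+4$ questions bounds $\mathbb E\rho$. ∎

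### 4.4 Main Result

**Theorem 1 (Trichotomy of Delay Matrices).** *For every fixed delay matrix, the planning problem has the following complexity.*

| Type | Condition | Infinite horizon | Finite horizon |
|---|---|---|---|
| I | $\Delta\le1$ | in P | in P |
| II | $\Delta\ge2$ and $\omega\le1$ | NP-complete | NP-complete |
| III | $\omega\ge2$ | EXPTIME-complete | PSPACE-complete |

*The lower bounds hold for every fixed $\gamma$. For the average return, they hold under the promise that the value is $0$ or $1$. For a finite horizon, they hold under the promise that the value is $1$ or at most $\varepsilon$, for any fixed $\varepsilon>0$.*

By Lemma 1, each matrix has exactly one type.

*Proof.* **Part 1: Upper bounds.** Type I follows from Lemma 3(b).

In type II, the MDP of Lemma 3(a) has polynomially many states, and its actions have polynomial length. Guess a deterministic policy, stationary for the infinite horizon and time-dependent for a finite one. Its return can be computed in polynomial time.

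In type III, this MDP has exponential size, so linear programming takes exponential time. For a finite horizon, evaluate the Bellman recursion depth first. The depth is $H+O(1)$, and states and actions have polynomial length. Every value that occurs is a conditional expectation over $H+O(1)$ steps of the original model under a deterministic policy, so it has polynomially many bits. The computation therefore uses polynomial space.

**Part 2: Hard relay games.** In type II, take $I$ to be the odd positive integers and reduce from 3-colorability. Questions are vertices and answers are colors. Odd tests require equal colors for equal vertices and different colors for adjacent vertices. Even tests always pass.

A proper coloring gives a perfect strategy. Conversely, fix an odd $r$ and $q_0,\dots,q_{r-2}$. Players $r-1$ and $r$ then answer according to two fixed colorings. If these pass on all pairs of questions, they are equal and proper. So if the graph is not 3-colorable, each odd test fails with conditional probability at least $|Q|^{-2}$, and $\mathbb E\rho\le2|Q|^2$.

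In type III, use Lemma 6. For a language in EXPTIME, apply (A) with $\kappa=1$. Members give a perfect strategy, and non-members give $\mathbb E\rho<\infty$ under every strategy. For a language in PSPACE, apply (B) with $\kappa=T$. Then $(2\kappa/(2\kappa+1))^T\ge1/2$, so non-members give a polynomial bound on $\mathbb E\rho$.

**Part 3: Transfer to the given delays.** Embed these games by Lemmas 4 and 5. A yes-instance has value $1$ under every criterion. In a no-instance, the expected total reward of every policy is $O(\mathbb E\rho)$. The average value is therefore $0$, and the discounted value is less than $1$. In the NP and PSPACE reductions the total reward is polynomially bounded, so a polynomial horizon gives $J_H\le\varepsilon$. ∎

**Remarks.**

- **Unconditional intractability.** Since $\mathrm P\ne\mathrm{EXPTIME}$, no polynomial-time transformation reduces infinite-horizon planning in type III to planning in an undelayed MDP.
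- **Learning.** Suppose a polynomial-time learner with a simulator returns, with probability at least $3/4$, an efficiently executable joint policy within $1/4$ of the finite-horizon value. Simulating that policy distinguishes value $1$ from value at most $1/4$. Such a learner would give $\mathrm{NP}\subseteq\mathrm{BPP}$ in type II and $\mathrm{PSPACE}=\mathrm{BPP}$ in type III.

### 4.5 Standard Delay Configurations

If each agent sees the whole state with its own delay, then $\Delta=0$, and planning is polynomial even with coupled transitions. Communication networks behave differently.

**Corollary 1 (Networks).** *Let $n=m\ge2$, and let $D_{ij}$ be the distance from $i$ to $j$ in a connected undirected network with positive integer link delays. Infinite-horizon planning is NP-complete if the diameter is $1$, and EXPTIME-complete otherwise. In particular, $k$-step delayed sharing is EXPTIME-complete for every fixed $k\ge2$.*

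*Proof.* The diameter is $K$. Two nodes at distance $K$ give $\Delta=2K$, so $\omega=K$ by Lemma 1. ∎

Hardness also persists when one agent knows everything. The matrix with rows $(0,0)$ and $(0,k)$ has $\Delta=k$ and $\omega=\lceil k/2\rceil$. It has type I for $k\le1$, type II for $k=2$, and type III for $k\ge3$.

**Corollary 2 (Independent Transitions).** *Under $k$-step delayed sharing with $k\ge2$, infinite-horizon planning remains EXPTIME-complete for models with $P(s'\mid s,\mathbf a)=\prod_iP_i(s'^i\mid s^i,a_i)$.*

*Proof.* Take $i_r=j_r=1+(r\bmod2)$ and $t_r=\tau_r=1+r(k-1)$. This is a relay with $I$ all positive integers. In Lemma 5, remove $\bot$ and give reward $0$ only at steps where a test fails. Each component now evolves from its own contents, its own agent's action and its own randomness. Yes-instances still have value $1$. In no-instances, Lemma 6(c) gives a failure in each block with probability at least $\beta$, so both infinite-horizon values are less than $1$. ∎

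### 4.6 Sufficient Statistics

**Definition 7 (Window and Memory).** A deterministic joint policy has *window $W$* if each action $a_{i,t}$ is almost surely a function, which may depend on $(i,t)$, of:

- the cells of time at least $t-W$ that $(i,t)$ sees;
- the actions of time at least $t-W$ of decisions whose views lie below $v(i,t)$ and differ from it.

An agent *uses $B$ bits* if it keeps a memory $M_t\in\{0,1\}^B$, with $M_0$ fixed, such that $(a_{i,t},M_{t+1})$ is a function of $(t,M_t,o_{i,t})$.

Window policies include those built on the usual augmented state. They also include those proposed by Witsenhausen, since in our model his conditional law is a function of $(s_{t-k},\mathbf a_{t-k})$.

**Theorem 2 (Exact Scope of State Augmentation).**

(a) *Every model has an optimal policy in which each agent uses $O(K|\mathcal S|^{\max(\omega-1,0)}\log N)$ bits. If $\omega\le1$, this policy has window $2K$.*

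(b) *Fix $D$ with $\omega\ge2$ and an infinite-horizon criterion. There is a model in which no optimal policy has a finite window. There are also arbitrarily large models in which every optimal deterministic policy needs $N^{\Omega(1)}$ bits for some agent.*

*Proof.* (a) Use an optimal policy of the MDP in Lemma 3(a). Agent $i$ stores $\tilde s_{\sigma(i,t)}$ and the cells of time at least $t-2K$ that it has seen. By (2), this suffices to evaluate its prescription and, with the next observation, to update the augmented state.

If $\omega\le1$, the recorded prescriptions have no arguments, so they are actions. They belong to decisions $u'$ with $\sigma(u')<\sigma(u)$, where $u=(i,t)$, and (2) gives $v(u')\le v(u)$. The two views differ, because each row of $E$ contains a zero and so $v(u)$ equals $w_{\sigma(u)+\omega}$ in some coordinate.

(b) Consider the following ring game. Each position holds a bit, initially $0$, and position $0$ carries a permanent mark. Choosing $e=1$ produces a rejecting symbol. Choosing $e=0$ moves each bit from $x-1$ to $x$, and adds $b$ modulo $2$ at the marked position. The game is safe.

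Take $\kappa=1$ and embed the relay game by Lemma 5. Add the rule that every action outside the relay must equal a fixed symbol, on pain of moving to $\bot$. The value is $1$, so an optimal policy never reaches $\bot$ and gives a perfect strategy. By Lemma 6(b), it has $e_p=0$ for all $p$.

*Windows.* Take $\ell=4$. Compare two question sequences that differ only in $z_2\in\{1,2\}$, with $z_0=0$ and all other coins equal to $2$. By (3), the two words listed by players $2h+4$ and $2h+5$ differ exactly at position $h\bmod4$. Give these players the address $h+2$, except that one late player $r=2h+4$ receives the address $h$. All answers before $r$ then agree, and the answers of player $r$ differ.

For any $W$, we can choose $r$ so large that register $2$ is erased before time $t_r-W$. All cells and actions in the window of $u_r$ then agree in the two runs. Both runs have positive probability up to that time, so the policy does not have window $W$.

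*Memory.* Let $\ell$ be large and $z_0=0$. By (3), the next $\ell$ even coins can make player $r=2\ell+2$ list any of $2^\ell$ words. Suppose that $q_r$ reaches its agent within the last $d$ observations, and that nothing else the agent has observed depends on $q_r$. The table $F_r$ is then determined by the memory before these observations and by their other contents. Therefore

$$2^B|\mathcal S|^d\ge2^\ell. \tag{4}$$

By Lemmas 4 and 5, this applies with $d=1$ and $N=\ell^{O(1)}$. ∎

## 5 The Cost of Longer Delays

In Lemma 5 the state holds an entire address, so the table is no larger than the model. To go further, we send addresses one digit at a time and make an agent remember them on behalf of the environment. All statements in this section concern the infinite horizon.

### 5.1 Covert Checks

In a *monitored model*, each component receives a fresh uniform *input* symbol at every time $t\ge1$. One component $j^*$ also holds a clock and a monitor, which is initially idle.

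A *check* is a finite automaton with a prescribed starting time $t$. It reads the inputs and actions of times $t,t+1,\dots$ for a bounded number of steps, and then accepts or rejects. A monitor that is idle at time $t$ chooses uniformly between staying idle and running each check prescribed for $t$. This choice first appears in $s_{t+1}$. Verdicts are permanent. The reward is $0$ after a rejection and $1$ otherwise.

A check starting at $t$ is *covert* if it uses $a_{i,t'}$ only for $t'\le t+D_{ij^*}$.

**Lemma 7 (Covert Checks Are All Enforced).** *Suppose all checks are covert. The value is $1$ if and only if some deterministic joint policy that ignores the monitor passes every check on every input sequence. In that case every optimal deterministic policy, run with an idle monitor, has this property.*

*Proof.* A policy that passes all checks has return $1$. Conversely, take a deterministic policy of return $1$ and run it with an idle monitor. Suppose it violates a check starting at $t$ on some inputs. With positive probability, the finitely many relevant inputs occur and the monitor starts exactly that check. Every action used by the check is based on component $j^*$ up to time $t$ at most. These actions are therefore the same as with an idle monitor, and the check rejects. This is a contradiction. ∎

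### 5.2 Residual Delay Costs Two Exponentials

**Lemma 8 (Long Addresses).** *Let $\Delta\ge4$, $d=\lfloor\Delta/4\rfloor$ and $\nu\ge4$. Consider a ring game of length $\nu^d$ whose initial word is constant outside positions $0,\dots,\nu-1$. One can construct a monitored model in time $(K\nu|\Gamma|)^{O(1)}$, with an absolute exponent, such that:*

(a) *if the ring game is safe, the value is $1$;*

(b) *every deterministic policy of return $1$ gives a perfect strategy in the relay game of Lemma 6 with $\kappa=1$.*

*Proof.* Renumber agents and components so that $\Delta=(D_{12}-D_{11})+(D_{21}-D_{22})$ and the first term is at least the second. Then

$$D_{12}\ge D_{11}+2d. \tag{5}$$

All other agents and components are trivial. Inputs to component $1$ are digits in base $\nu$. Inputs to component $2$ consist of a digit and a coin in $\{0,1,2\}$. The monitor is in component $2$.

**Questions and answers.** Put $t_p=K+(p+1)d$, and let *block $p$* consist of the times $t_{p-1}+1,\dots,t_p$. Addresses are written with the least significant digit first. For $p\ge0$:

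- The address $x_{2p+1}$ consists of the digits from component $1$ that reach agent $1$ in block $p$. Agent $1$ gives the answer $\alpha_{2p+1}$ at time $t_p$.
- The address $x_{2p}$ consists of the digits from component $2$ that reach agent $1$ in block $p+1$. The coin $z_{2p}$ accompanies its last digit. Agent $2$ gives the answer $\alpha_{2p}$ at time $t'_p=t_{p+1}-D_{12}+D_{22}$.

The coins of odd players are omitted, since no test uses them.

At time $t_p$, agent $1$ has seen exactly the odd questions up to $2p+1$ and the even questions up to $2p-2$. At time $t'_p$, agent $2$ has received from component $2$ what agent $1$ receives by time $t_{p+1}$. This gives it exactly the even questions up to $2p$. From component $1$ it has received what agent $1$ receives by time

$$t'_p-D_{21}+D_{11}=t_{p+1}-\Delta\le t_{p-2}.$$

So it has seen no digit of $x_{2p-1}$ or of any later odd address. Thus each player knows no more of the questions than Definition 5 allows, and knows everything required in Lemma 6(a).

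**Echo checks.** Besides an answer, each action of agent $1$ has three fields. They must repeat the input now arriving from component $2$, and the inputs from component $1$ that arrived $d$ and $2d$ steps earlier. For each $t\ge1$ and each field, a check stores the relevant input of time $t$. It compares this with agent $1$'s action at time $t+D_{12}$, $t+D_{11}+d$ or $t+D_{11}+2d$, respectively. These checks are covert by (5).

**Test checks.** For each $p$, one check evaluates tests $2p$ and $2p+1$ from the agents' actions, omitting test $0$. During block $p+1$, the three fields display the digits of $x_{2p}$, $x_{2p+1}$ and $x_{2p-1}$ in parallel. With a constant number of comparison and carry bits, the check decides whether $x_{2p}=x_{2p-1}$, and whether $x_{2p}=x_{2p+1}+h$ for each $h\in\{-1,0,1\}$.

To find $C^{\rm init}[x_{2p}]$, it stores the lowest digit and whether all other digits vanish. It reads $z_{2p-2}$ from the echo at time $t_p$, and the three answers at times $t_{p-1}$, $t'_p$ and $t_p$.

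The check starts at time $\min(t_{p-1},t'_p)$. It is covert, because (5) gives

$$t_{p+1}-t_{p-1}=2d\le D_{12},\qquad t_{p+1}-t'_p\le D_{12},\qquad t'_p-t_{p-1}=2d-D_{12}+D_{22}\le D_{22}.$$

**Conclusion.** Each check lasts $O(K)$ steps and stores a constant number of digits and symbols. The starting times have period $d$ after $O(K)$ steps, so the clock needs $O(K)$ values. This gives the size bound.

Correct echoes and the strategy of Lemma 6(a) pass every check, which proves (a). For (b), run the policy with an idle monitor and fix all unused inputs. By Lemma 7 its echoes are correct and it passes every test check. Its answers therefore form a perfect strategy. ∎

**Theorem 3 (Growth with the Residual Delay).** *There is an absolute constant $c>0$ such that the following hold.*

(a) *For every $D$, planning can be done in time $2^{O(KN^{\omega}\log N)}$.*

(b) *For every fixed $D$ with $\Delta\ge4$, no deterministic algorithm solves the planning problem in time $O(2^{N^{c\omega}})$. Moreover, there are arbitrarily large models in which every optimal deterministic policy needs $N^{c\omega}$ bits for some agent.*

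(c) *If $D$ is part of the input, in unary, planning is 2EXPTIME-complete. This holds already for delayed sharing between two agents.*

*Proof.* (a) Apply linear programming to the MDP of Lemma 3(a).

(b) For fixed $D$ and $\Gamma$, Lemma 8 gives $N=O(\nu^{c_0})$ with $c_0$ absolute. Put $c=1/(14c_0)$. Since $\omega\le\Delta\le7d$, we have $N^{c\omega}=O(\nu^{d/2})$.

By the time hierarchy theorem, some language is decidable in time $2^{2\nu^d}$ on inputs of length $\nu$, but not in time $O(2^{\nu^d})$. By (A), Lemma 6(c) and Lemma 8, it reduces to deciding whether the value is $1$. The supposed algorithm would decide it in time $2^{O(\nu^{d/2})}$, a contradiction.

For memory, apply Lemma 8 to the ring game in the proof of Theorem 2(b). Each even question reaches agent $2$ in its last $d$ observations. With an idle monitor, nothing else that it observes depends on this question. Hence (4) gives $B\ge\nu^d-d\log_2N$, which exceeds $N^{c\omega}$ for large $\nu$.

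(c) Membership follows from (a). By (A), a language in 2EXPTIME gives ring games of length $\nu^d$, with $d$ polynomial in the input length $\nu$. Two agents with $2d$-step delayed sharing have $\Delta=4d$, so Lemma 8 is a polynomial-time reduction. ∎

### 5.3 Common Delay Costs One Exponential

When $\omega=0$, Theorem 3(a) gives the familiar bound $N^{O(K)}$. This remaining exponential is also necessary.

**Proposition 1 (One Agent).** *For one agent and one component, with the delay $k$ given in unary, planning is EXPTIME-complete.*

*Proof.* Membership follows from Theorem 3(a). For hardness, take a ring game of polynomial length $\ell$ from (A), and put $k=2\ell$. We build a monitored model whose inputs are bits and whose actions are triples $(\xi,e,b)\in\Gamma\times\{0,1\}^2$.

For $p\ge0$, let $C_p$ be the word formed by the symbols played at times $k+p\ell,\dots,k+(p+1)\ell-1$. Let $e_p$ be the $e$-field of the last of these actions, and $b_p$ the $b$-field of the next action. Separate checks enforce each instance of the following conditions:

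- the $b$-field at time $t+k$ equals the input at time $t$;
- $C_0[x]=C^{\rm init}[x]$, and $C_p[x]$ is not rejecting;
- $C_{p+1}[x]=\delta_{e_p,b_p}(C_p)[x]$.

Each check has polynomially many states and ends within $k$ steps of its start, so it is covert. The agent first sees the input that determines $b_p$ just after choosing $e_p$, in time to write $C_{p+1}$. It can therefore pass all checks exactly when the ring game is safe. Lemma 7 completes the proof. ∎

## 6 Discussion

The classification shows how far the equivalence of OD and AD can take us. After row and column offsets, either at most one step of delay remains, or infinite-horizon planning is EXPTIME-complete. The counterexample of Varaiya and Walrand thus marks an exact boundary among all delay matrices. Beyond it, the large prescriptions carried by the coordinator cannot be replaced by a short statistic: for $\Delta\ge4$, their size is optimal up to the constant in the exponent.

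The results have three limits. First, they are worst-case statements, and special dynamics may be easier. Second, the EXPTIME lower bound for a fixed discount factor concerns the exact value. The hardness of constant-error approximation is proved for the average and finite-horizon returns. Third, the upper bounds assume that every component eventually reaches every agent without noise. The lower bounds carry over to more general observation models, but we do not classify those models.

## 7 Conclusion

We have classified cooperative planning under every fixed matrix of finite delays as polynomial, NP-complete or EXPTIME-complete. The residual delay decides when the last case occurs and whether finite-window augmentation is valid. It also governs the growth of time and memory. Two natural next steps are to find the best constant in Theorem 3(b), and to identify mixing conditions under which near-optimal control is tractable in type III.

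## References

- S. Adlakha, S. Lall, A. Goldsmith. Networked Markov decision processes with delays. *IEEE Trans. Automatic Control* 57, 2012.
- M. Aicardi, F. Davoli, R. Minciardi. Decentralized optimal control of Markov chains with a common past information set. *IEEE Trans. Automatic Control* 32, 1987.
- D. Bernstein, R. Givan, N. Immerman, S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.* 27, 2002.
- D. Berwanger, A. B. Mathew, R. Ramanujam. A retraction theorem for distributed synthesis. arXiv:1604.07564, 2016.
- A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28, 1981.
- C. D. Charalambous, U. Guvercin, S. Djouadi. Private and common information states in decentralized parallel dynamic programming for delayed sharing patterns. arXiv:2604.23439, 2026.
- B. Finkbeiner, S. Schewe. Uniform distributed synthesis. *LICS*, 2005.
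- L. Fortnow, J. Rompel, M. Sipser. On the power of multi-prover interactive protocols. *Theoret. Comput. Sci.* 134, 1994.
- M. Fränzle, P. Kröger, S. Winter, M. Zimmermann. On the existence of reactive strategies resilient to delay. *Log. Methods Comput. Sci.*, 2025. arXiv:2305.19985.
- J. Halpern, Y. Moses. Knowledge and common knowledge in a distributed environment. *J. ACM* 37, 1990.
- K. Katsikopoulos, S. Engelbrecht. Markov decision processes with delays and asynchronous cost collection. *IEEE Trans. Automatic Control* 48, 2003.
- H. Lee, K. Jamieson. Minimax optimal strategy for delayed observations in online reinforcement learning. *ICML*, 2026. arXiv:2603.03480.
- X. Liu, K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705, 2023.
- A. Nayyar, A. Mahajan, D. Teneketzis. Optimal control strategies in delayed sharing information structures. *IEEE Trans. Automatic Control* 56, 2011.
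- C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.* 12, 1987.
- G. Peterson, J. Reif. Multiple-person alternation. *FOCS*, 1979.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- A. Shamir. IP = PSPACE. *J. ACM* 39, 1992.
- J. Sintes, A. Bušić, J. Zhu. Structural equivalence and learning dynamics in delayed cooperative multi-agent reinforcement learning. arXiv:2605.04345, 2026.
- J. Tsitsiklis, M. Athans. On the complexity of decentralized decision making and detection problems. *IEEE Trans. Automatic Control* 30, 1985.
- P. Varaiya, J. Walrand. On delayed sharing patterns. *IEEE Trans. Automatic Control* 23, 1978.
- T. Walsh, A. Nouri, L. Li, M. Littman. Learning and planning in environments with delayed feedback. *Auton. Agents Multi-Agent Syst.* 18, 2009.
- H. Witsenhausen. Separation of estimation and control for discrete time systems. *Proc. IEEE* 59, 1971.
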